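# Minimum bit error rate of CDMA systems in a limit of heavy load and weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeda, Uda and Kabashima characterized a code division multiple access (CDMA) system by the spectrum of its cross-correlation matrix, taking the eigenbasis to be uniformly random. We determine how much a designed eigenbasis gains at heavy load, for binary symbols and optimal demodulation. Write the bit error rate as $Q(\sqrt x)$, and let the load $\beta$ and the signal-to-noise ratio $\gamma$ diverge with $\ln\gamma=o(\beta)$. With a random eigenbasis, the best spectrum gives $x\sim1/\beta$. The optimum over all signature matrices is $x\sim1/\beta+\Lambda/\ln(1/\Lambda)$, where $\Lambda=\beta^{-1}\ln(1+\beta\gamma)$. For $\gamma=\beta^c$, $c>0$, the gain is thus a factor $2+c$. It is attained by unit-norm signatures that meet the Welch bound with equality. For fixed $\gamma$ and $\beta\to\infty$, the gain is strictly greater than 1 and at most 2.

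## Introduction

Statistical mechanics has given information theory many formulas in which a large system enters only through a few macroscopic parameters. Such a formula suggests a design rule, namely to optimize those parameters. Whether this rule finds the best system is a separate question, because a designer need not stay within the ensemble for which the formula was derived.

CDMA is a case in point. Tanaka [1] evaluated the bit error rate for independent random signatures. Takeda, Uda and Kabashima [2] extended the evaluation to an arbitrary spectrum of the cross-correlation matrix, assuming a Haar-distributed eigenbasis. They left the scope of this assumption open, and used their formula to exhibit the benefit of arranging the signatures in orthonormal bases. The formula has since been proved at high temperature [3].

Within this model, a replica analysis of the mutual information selects the spectrum of Welch-bound-equality (WBE) signatures [4]. WBE signatures are also optimal for Gaussian symbols [5] and for linear receivers [6]. Less is known when both the signatures and the demodulator are unrestricted. There are bounds on the binary-input sum capacity [7], and Wu and Verdú [8] found the weak-noise threshold of optimal linear encoding. For the bit error rate at heavy load, the best general converse known to us is the rate–distortion bound, which leaves an unbounded factor above the spectral prediction.

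This Letter closes that gap when $\beta,\gamma\to\infty$ and $\ln\gamma=o(\beta)$. Neither end of the gap is the true answer. We prove a lower bound on the bit error rate of every signature matrix, evaluate the best system with a Haar eigenbasis, and construct WBE systems that attain the bound asymptotically. In this regime the error rate tends to $1/2$, so the quantity of interest is the effective signal-to-interference ratio (SIR) of a user.

## Modeling

Let $K$ users send independent uniform symbols $b_k=\pm1$ over $N$ chips. The base station receives
$$
r=Sb+\sigma\eta,\qquad \eta\sim\mathcal N(0,I_N),\qquad \operatorname{Tr}S^TS\le K, \tag{1}
$$
and knows $S=(s_1,\dots,s_K)$. Unequal amplitudes are allowed. Put $\gamma=\sigma^{-2}$. We call $S$ a *WBE system* if its columns have unit norm and $SS^T=(K/N)I_N$.

The optimal estimate of $b_k$ is the sign of $\mathbb E[b_k|r]$. Its error probability is $(1-a_k)/2$, where $a_k=\mathbb E\,|\mathbb E[b_k|r]|$ is the *advantage* of user $k$. With $a=K^{-1}\sum_ka_k$ and $Q$ the standard Gaussian tail function, define the effective SIR $x$ by
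$$
P_b=\tfrac12(1-a)=Q(\sqrt x).
$$
Then $x\sim\pi a^2/2$ as $a\to0$.

Let $x_*(\beta,\gamma)$ be the supremum of $x$ over all systems (1), of any size, with $K/N\ge\beta$. Block-diagonal repetition preserves $x$, the load and the WBE property, so every finite example yields arbitrarily large ones. Set
$$
\Lambda=\frac{\ln(1+\beta\gamma)}{\beta},\qquad \Psi=\frac1\beta+\frac{\Lambda}{\ln(1/\Lambda)} .
$$

Information is measured in nats. For a uniform sign $b$ and any observation $y$, the inequalities of Jensen and Pinsker give
$$
\big(\mathbb E\,|\mathbb E[b|y]|\big)^2\le\mathbb E\big(\mathbb E[b|y]\big)^2\le2I(b;y). \tag{2}
$$
Since the symbols are independent and $\Lambda$ decreases in $\beta$, the Gaussian capacity bound implies
$$
\frac1K\sum_ka_k^2\le\frac2K I(b;r)\le\Lambda . \tag{3}
$$
To leading order in small $\Lambda$, this is the rate–distortion bound.

## Analysis

We improve (3) by switching off users at random. If only a fraction $1/m$ of the interference and noise is kept, the SIR of a remaining user must grow by a factor of about $m$. Every scale of $m$ then consumes entropy, and the total entropy is limited.

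The growth statement is a discrete counterpart of Stam's inequality [9]. Bounds of order $m^{-1/2}$ on the distance between a sum and its translate are known [10]. Here we need the sharp constant for summands that are already nearly invariant under the translation.

Fix a vector $s\neq0$. For a random vector $W$ of arbitrary law, independent of the sign $b$, define
$$
a(W)=\mathbb E\,\big|\mathbb E[b\,|\,W+bs]\big|,\qquad q(W)=\mathbb E\big(\mathbb E[b\,|\,W+bs]\big)^2 .
$$
First we extract from $W$ a uniform component whose variance obeys a Cramér–Rao bound.

**Lemma 1.** *Let $q(W)\le\delta$ and let $M$ be a positive integer. One can write $W=W'+2sU$, with a random integer $1\le\ell\le5M$, so that $U$ is uniform on $\{0,\dots,\ell-1\}$ given $(W',\ell)$, and*
$$
v:=\mathbb E\,\frac{\ell^2-1}{12}\ \ge\ \frac1{4\delta}\Big(1-\frac6{\delta M^2}-M\delta\Big).
$$

*Proof.* Write $W=V+2sn$ with $n\in\mathbb Z$ and $0\le V\cdot s<2|s|^2$. Let $p$ be the law of $n$ given $V$. Observing $W+bs$ amounts to observing $V$ and $n+(b+1)/2$. For an edge $e=\{j,j+1\}$, let $p_-(e)\le p_+(e)$ be the two values of $p$ on $e$. Then
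$$
q(W)=\frac12\,\mathbb E_V\sum_e\frac{(p_+-p_-)^2}{p_++p_-}. \tag{4}
$$

Given $(V,n)$, draw a level $\tau$ uniformly from $(0,p(n))$. Let $C$ be the component, that is, the maximal interval, of $\{p>\tau\}$ containing $n$. Given $V$, the pair $(\tau,C)$ has law $|C|\,d\nu$, where $\nu$ is Lebesgue measure in $\tau$ times counting measure on components. Given $(V,\tau,C)$, the point $n$ is uniform on $C$.

If $|C|>2M$, cut $C$ by a fixed rule into intervals with lengths between $2M+1$ and $4M+1$. Otherwise leave it whole. Let $\ell$ be the length of the piece containing $n$, and $U$ the position of $n$ in that piece. This gives the representation.

To bound $v$, attach a length $d(e)$ to each edge. If $p_+(e)=p_-(e)$, put $d(e)=0$. Otherwise let $d(e)$ be the length, possibly infinite, of the component $C_e$ of $\{p>p_-(e)\}$ that meets $e$. Put $\varphi(e)=\min\{d(e),M\}$ and
$$
A_1=\mathbb E_V\sum_e(p_+-p_-)\varphi,\qquad A_2=\mathbb E_V\sum_ep_-\varphi^2 .
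$$

An edge has exactly one endpoint in a component $C$ at level $\tau$ when $p_-\le\tau<p_+$, and then $|C|\le d(e)$. Each component has two such edges. Therefore
$$
A_1\ge2\,\mathbb E_V\!\int\min\{|C|,M\}\,d\nu\ge2\,\mathbb P(\ell\le M)\ge2\Big(1-\frac{12v}{M^2}\Big). \tag{5}
$$

An edge lies inside a component when $\tau<p_-$, so $A_2=\mathbb E_V\int\sum_{e\subset C}\varphi(e)^2\,d\nu$. For $e\subset C$ with $d(e)>0$, the interval $C_e$ is a proper subinterval of $C$.

We claim that, for $j\ge1$, at most $(|C|-j)_+$ edges $e\subset C$ have $d(e)\ge j$. If such edges exist, choose one with the least $d(e)$. Every edge inside $C_e$ has a smaller value of $d$, hence a value below $j$. This excludes at least $j-1$ of the $|C|-1$ edges, proving the claim. It follows that
$$
\sum_{e\subset C}d(e)^2\le\sum_{j=1}^{|C|-1}(2j-1)(|C|-j)=\sum_{j=1}^{|C|-1}j^2\le|C|\,\frac{|C|^2-1}3 .
$$
Use this when $|C|\le2M$. When $|C|>2M$, use instead $\varphi^2\le M^2\le(\ell^2-1)/3$. Together these give $A_2\le4v$.

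By (4) and the Cauchy–Schwarz inequality,
$$
A_1^2\le2\delta\,\mathbb E_V\sum_e(p_++p_-)\varphi^2\le2\delta(2A_2+MA_1).
$$
Hence $16\delta v\ge A_1(A_1-2M\delta)$. We may assume that $v<1/(4\delta)$ and that the asserted lower bound is positive. Then (5) gives $A_1\ge2(1-3/(\delta M^2))$, and substitution finishes the proof. ∎

Variances add under convolution, which leads to the growth statement.

**Lemma 2.** *For every $\varepsilon>0$ there are $m_0$ and $\delta_0>0$, depending only on $\varepsilon$, with the following property. If $m\ge m_0$, $0<\delta\le\delta_0$, and $W_1,\dots,W_m$ are independent with $m^{-1}\sum_jq(W_j)\le\delta$, then*
$$
a(W_1+\dots+W_m)^2\le(1+\varepsilon)\frac{2\delta}{\pi m}.
$$

*Proof.* Fix $0<\xi<1/20$ and assume $\delta\le\xi^6/16$ and $m\ge1/\xi$. Reserve one index $j_0$ with $q(W_{j_0})\le\delta$. Discard the indices with $q(W_j)>\delta/\xi$. At least $(1-2\xi)m$ other indices remain.

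Apply Lemma 1 independently to each remaining $W_j$, with $\delta_j=q(W_j)+\xi\delta$ and $M=\lceil1/(\xi\sqrt\delta)\rceil$. We have $6/(\delta_jM^2)\le6\xi$ and $M\delta_j\le4\sqrt\delta/\xi^2\le\xi$. Thus $\mathcal V=\sum_j(\ell_j^2-1)/12$ satisfies
$$
\mathbb E\mathcal V\ge\frac{1-7\xi}4\sum_j\frac1{\delta_j}\ge\frac{(1-7\xi)(1-2\xi)^2}{1+\xi}\,\frac m{4\delta}\ge(1-12\xi)\frac m{4\delta}.
$$
The terms of $\mathcal V$ are independent and at most $3M^2$, so $\operatorname{Var}\mathcal V\le3M^2\,\mathbb E\mathcal V$. By Chebyshev's inequality,
$$
\mathcal V\ge(1-13\xi)\frac m{4\delta} \tag{6}
$$
except with probability $O_\xi(1/m)$.

Side information can only increase the advantage. Reveal the discarded $W_j$ and all pairs $(W_j',\ell_j)$. If (6) fails, reveal all $U_j$ too. Only $W_{j_0}$ is then hidden, and the conditional advantage is at most $\sqrt\delta$.

If (6) holds, reveal $W_{j_0}$ instead. The hidden noise is $U=\sum_jU_j$. Its conditional law $f$ is a convolution of uniform laws on intervals, so it is symmetric and log-concave. The conditional advantage is therefore
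$$
\tfrac12\sum_n|f(n+1)-f(n)|=f(n_0),
$$
where $n_0$ is a mode within $1/2$ of the mean.

Let $k=\lceil\xi\sqrt{\mathcal V}\rceil$, and let $\phi$ be the standard Gaussian density. The Berry–Esseen error for $U$ is $O(M/\sqrt{\mathcal V})=O_\xi(m^{-1/2})$. As $f$ is nonincreasing beyond $n_0$,
$$
\begin{aligned}
kf(n_0+k)&\le\mathbb P(n_0<U\le n_0+k)\le\xi\phi(0)+O_\xi(m^{-1/2}),\\
kf(n_0+2k)&\ge\mathbb P(n_0+2k<U\le n_0+3k)\ge\xi\phi(3\xi)-O_\xi(m^{-1/2}).
\end{aligned}
$$
For large $m$, log-concavity yields
$$
f(n_0)\le\frac{f(n_0+k)^2}{f(n_0+2k)}\le\frac{e^{9\xi^2/2}+O_\xi(m^{-1/2})}{\sqrt{2\pi\mathcal V}} .
$$
Insert (6) and add the exceptional contribution $O_\xi(\sqrt\delta/m)$. The lemma follows on taking $\xi$ small and then $m_0$ large. ∎

We now return to (1), using a differentiation familiar from the area theorem of coding theory [11]. Let $T$ contain each user independently with probability $t$. Define
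$$
\begin{aligned}
\mathcal H(t,t')&=\mathbb E_T\,h\Big(\sum_{l\in T}s_lb_l+\sigma\sqrt{t'}\,\eta\Big),\\
i_k(t,t')&=\mathbb E_T\,I\Big(b_k;\ s_kb_k+\sum_{l\in T\setminus\{k\}}s_lb_l+\sigma\sqrt{t'}\,\eta\Big),
\end{aligned}
$$
where the differential entropy $h$ and the information are computed for fixed $T$. Adding user $k$ raises the entropy by exactly the information in the second line. Hence $\partial_t\mathcal H=\sum_ki_k$.

The function $i_k$ is nonincreasing in $t$, and $\mathcal H$ is nondecreasing in $t'$. With $i_{k,m}=i_k(1/m,1/m)$, we obtain
$$
\mathcal H\big(\tfrac1m,\tfrac1m\big)-\mathcal H\big(\tfrac1{m+1},\tfrac1{m+1}\big)\ge\frac{\sum_ki_{k,m}}{m(m+1)} .
$$
Sum over $1\le m<m_1$, and use
$$
\mathcal H(1,1)\le\tfrac N2\ln\big(2\pi e(K/N+\sigma^2)\big),\qquad \mathcal H\big(\tfrac1{m_1},\tfrac1{m_1}\big)\ge\tfrac N2\ln(2\pi e\sigma^2/m_1).
$$
The result is
$$
\frac1K\sum_k\sum_{m=1}^{m_1-1}\frac{2i_{k,m}}{m(m+1)}\le\Lambda+\frac{\ln m_1}\beta . \tag{7}
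$$

Next fix a user $k$ with $s_k\ne0$, and take $s=s_k$. Assign the other users independently and uniformly to groups $T_1,\dots,T_m$. Put
$$
W_j=\sum_{l\in T_j}s_lb_l+\sigma m^{-1/2}\eta_j,
$$
with independent standard Gaussian vectors $\eta_j$. For every fixed assignment, the $W_j$ are independent and $a(\sum_jW_j)=a_k$. By (2), some assignment has $m^{-1}\sum_jq(W_j)\le2i_{k,m}$. Lemma 2 therefore gives, for $m\ge m_0$,
$$
2i_{k,m}\ge\min\Big\{\delta_0,\ \frac{\pi ma_k^2}{2(1+\varepsilon)}\Big\}. \tag{8}
$$
This also holds when $s_k=0$.

Let $\Lambda\to0$, and choose $\bar a=\sqrt\Lambda\ln(1/\Lambda)$ and $m_1=\lfloor\delta_0/(2\bar a^2)\rfloor$. If $a_k\le\bar a$ and $m<m_1$, the minimum in (8) is its second entry. Moreover,
$$
\sum_{m=m_0}^{m_1-1}\frac1{m+1}\sim\ln m_1\sim\ln(1/\Lambda).
$$
Substitution in (7) gives
$$
\frac\pi{2K}\sum_{k:\,a_k\le\bar a}a_k^2\le(1+\varepsilon+o(1))\Psi .
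$$
By (3), the other users contribute at most $\Lambda/\bar a=o(\sqrt\Psi)$ to $a$. Applying Cauchy–Schwarz and letting $\varepsilon\to0$, we reach the converse.

**Theorem 1.** *As $\Lambda\to0$,*
$$
x_*(\beta,\gamma)\le(1+o(1))\Big(\frac1\beta+\frac\Lambda{\ln(1/\Lambda)}\Big).
$$
*The error term depends only on $\Lambda$.*

The proof also applies to lossy compression by real linear maps. Suppose there is no noise and the Shannon entropy of $Sb$ is at most $\mathcal RK$. Use Shannon entropy in $\mathcal H$. Then (3) and (7) both hold with right-hand side $2\mathcal R$, so that
$$
P_b\ge\frac12-(1+o(1))\sqrt{\frac{\mathcal R}{\pi\ln(1/\mathcal R)}}\qquad(\mathcal R\to0). \tag{9}
$$
Sums over disjoint blocks of $g$ symbols attain (9), since they have $\mathcal R\sim(\ln g)/(2g)$ and $a\sim\sqrt{2/(\pi g)}$. This is a low-rate real analogue of Ancheta's theorem for maps over $\mathbb F_2$ (see [12]). Related logarithmic costs appear in the streaming coin problem [13] and in inverse Littlewood–Offord theory [14].

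## Systems with a random eigenbasis

We next evaluate the class considered in [2]. Let $S^TS=ODO^T$, where $O$ is Haar orthogonal and $D\ge0$ is diagonal, with rank at most $N$ and trace at most $K$. Average $P_b$ over $O$. Let $x_{\rm H}(\beta,\gamma)$ be the upper limit of $\sup_Dx$ as $K,N\to\infty$ with $K/N\to\beta$.

We do not assume the replica formula of [2]. We use only the following rigorous form of Tanaka's formula [15]. Let $G$ have $K$ columns, $(\alpha+o(1))K$ rows and independent $\mathcal N(0,1/K)$ entries. For fixed $\alpha,\Gamma>0$, the quantity $K^{-1}I(b;\sqrt\Gamma Gb+\eta\,|\,G)$ converges to
$$
\mathcal I(\alpha)=\min_{0\le E\le1}\Big\{\psi\Big(\frac{\alpha\Gamma}{1+\Gamma E}\Big)+\frac\alpha2\Big[\ln(1+\Gamma E)-\frac{\Gamma E}{1+\Gamma E}\Big]\Big\}. \tag{10}
$$
Here $\psi(y)\le y/2$ is the information of the scalar binary-input Gaussian channel at signal-to-noise ratio $y$. It is concave, and $2\psi'(y)$ is the minimum mean-square error of that channel [16].

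Assume $\beta\to\infty$ and $\ln(1+\gamma)=o(\beta)$. Put
$$
\alpha=1/\beta,\qquad\alpha'=\alpha+\alpha^2,\qquad\Gamma=(1+\gamma)\beta^4 .
$$
Let $E'$ minimize (10) at $\alpha'$, and set $y'=\alpha'\Gamma/(1+\Gamma E')$. The derivative of the expression in braces has the sign of $E-2\psi'$. Thus the minimum is interior and $E'=2\psi'(y')$.

By (2) and the capacity bound,
$$
1-E'\le2\psi(y')\le2\mathcal I(\alpha')\le\alpha'\ln(1+\Gamma)\to0 .
$$
Consequently,
$$
1-E'\le y'\le\alpha'/E'=(1+o(1))\alpha . \tag{11}
$$
Using $E'$ as a trial value at $\alpha$, together with the concavity of $\psi$, gives
$$
\mathcal I(\alpha')-\mathcal I(\alpha)\ge\tfrac12\alpha^2\ln(1+\Gamma E'). \tag{12}
$$

Take independent Gaussian matrices $G_1,G_2$ as above, with $N$ and $n=\lfloor\alpha^2K\rfloor$ rows. Write $G_1=BU$ with $B=(G_1G_1^T)^{1/2}$. The rows of $U$ are a uniformly random orthonormal family, independent of $B$. The mean of the inverse Wishart law is
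$$
\mathbb EB^{-2}=\frac K{K-N-1}I_N,
$$
which is at most $2I_N$ for large $\beta$ and $K$.

Delete $K-N$ zero diagonal entries from $D$. The CDMA output is then statistically equivalent to the first of the observations
$$
y_0=\sqrt\gamma D^{1/2}Ub+\eta_0,\qquad y_1=\sqrt\Gamma G_1b+\eta_1,\qquad y_2=\sqrt\Gamma G_2b+\eta_2 .
$$
The noises are independent, and all matrices are known to the receiver. Define
$$
\tilde b=\Gamma^{-1/2}U^TB^{-1}y_1,\qquad\bar b=\mathbb E[b|y_0,y_1],\qquad e_K=K^{-1}\mathbb E|b-\bar b|^2 .
$$
Gaussian maximum-entropy bounds give
$$
\begin{aligned}
I(b;y_0|y_1)&\le\tfrac\gamma2\,\mathbb E|D^{1/2}U(b-\tilde b)|^2\le\gamma K/\Gamma\le K\alpha^4,\\
I(b;y_2|y_0,y_1)&\le\tfrac n2\ln(1+\Gamma e_K).
\end{aligned}
$$
The chain rule gives
$$
I(b;y_2|y_0,y_1)\ge I(b;y_1,y_2)-I(b;y_1)-I(b;y_0|y_1).
$$
Combining these with (10) and (12), we find, uniformly in $D$,
$$
\liminf_K\ln(1+\Gamma e_K)\ge\ln(1+\Gamma E')-2\alpha^2 .
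$$
By (11), $\liminf_Ke_K\ge E'-4\alpha^2\ge1-\alpha-o(\alpha)$.

Let $P=U^TU$. Then $\mathbb E|\tilde b-Pb|^2\le2N/\Gamma$ and $\mathbb E|b-\tilde b|^2\le K-N+2N/\Gamma$. Orthogonality of the conditional expectation gives $\mathbb E|\bar b-\tilde b|^2=\mathbb E|b-\tilde b|^2-Ke_K$. Hence
$$
\limsup_KK^{-1}\mathbb E|\bar b-Pb|^2=o(\alpha).
$$

By rotational invariance, $Pb=\chi b+\sqrt{K\chi(1-\chi)}\,\omega$. Here $\chi=|Pb|^2/K\to\alpha$ in probability, and $\omega$ is a uniform unit vector orthogonal to $b$. Thus $b_k(Pb)_k$ converges in law to $\mathcal N(\alpha,\alpha(1-\alpha))$, with bounded second moment. Since revealing $y_1$ can only help,
$$
\limsup_Ka\le\limsup_K\frac1K\sum_k\mathbb E|\bar b_k|\le(1+o(1))\sqrt{2\alpha/\pi}.
$$
For $D=(K/N)I_N$, the same decomposition shows that the matched filter has limiting SIR $1/(\beta-1+\sigma^2)$. We have proved the following.

**Theorem 2.** *If $\beta\to\infty$, $\beta\gamma\to\infty$ and $\ln(1+\gamma)=o(\beta)$, then $x_{\rm H}(\beta,\gamma)\sim1/\beta$.*

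In this regime, no choice of spectrum makes optimal demodulation asymptotically better than the matched filter for the WBE spectrum.

## Two-stage demodulation

To reach Theorem 1, we let many users share a signature and decode their integer sum, as in compute-and-forward [17] and real interference alignment [18]. We also split each signature into two slightly rotated copies. After the sums are subtracted, the same chips provide a second, analog measurement. This layering resembles hybrid digital–analog coding [19], although here the encoder is linear.

Let $N$ be even, and let $F=(f_1,\dots,f_{K_0})$ be an $N\times K_0$ WBE system with load $L=K_0/N$. Let $J$ be orthogonal with $J^T=-J$. For an even integer $g$, give each of the signatures
$$
(\cos\theta\,I+\epsilon\sin\theta\,J)f_k,\qquad1\le k\le K_0,\quad\epsilon=\pm1, \tag{13}
$$
to $g/2$ users. The matrices in parentheses are orthogonal, so this is a WBE system with load $gL$.

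Let $u_k$ be the sum of the $g$ symbols attached to $f_k$. Let $u_k'$ be their sum weighted by $\epsilon$. Then $u\in(2\mathbb Z)^{K_0}$ and
$$
r=\cos\theta\,Fu+\sin\theta\,JFu'+\sigma\eta . \tag{14}
$$
Put $H=\sqrt{gK_0}\,\ln g$. The demodulator has two stages.

1. Find $\hat u\in(2\mathbb Z)^{K_0}$ with $|\hat u|\le H$ that minimizes $|r-\cos\theta\,F\hat u|$.
2. Compute $w=F^TJ^T(r-\cos\theta\,F\hat u)/(L\sin\theta)$. For the users of class $(k,\epsilon)$, output $\operatorname{sign}(\hat u_k+\epsilon w_k)$.

**Lemma 3.** *Let $g\to\infty$ with $N$ fixed, allowing $F$, $L$ and $\sigma$ to vary. Suppose that*
$$
|Fz|\ge\Delta\quad\text{for all }z\in\mathbb Z^{K_0}\text{ with }0<|z|\le H, \tag{15}
$$
*and that $\Delta/\sigma\to\infty$. With $\sin^2\theta=\sigma\Delta/(gK_0)$ and $0<\theta<\pi/2$, the system (13) has*
$$
x\ge(1-o(1))\frac{L+1}{gL}.
$$

*Proof.* Since $\Delta\le1$, we have $\theta\to0$. By Markov's inequality, $\mathbb P(|u|>H)\le(\ln g)^{-2}$. By (15), distinct candidates in stage 1 have images at least $2\Delta\cos\theta$ apart. The last two terms of (14) have total mean square $\sigma\Delta+N\sigma^2=o(\Delta^2)$. Hence $\mathbb P(\hat u\ne u)\to0$.

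The users of class $(k,\epsilon)$ are exchangeable, and their symbols sum to $(u_k+\epsilon u_k')/2$. Each therefore obtains the advantage
$$
g^{-1}\,\mathbb E\big[(u_k+\epsilon u_k')\operatorname{sign}(\hat u_k+\epsilon w_k)\big]. \tag{16}
$$
By Cauchy–Schwarz, replacing $\hat u$ by $u$ throughout changes (16) by $o(g^{-1/2})$.

After this replacement, $w$ equals $\Pi u'$ plus Gaussian noise. Here $\Pi=F^TF/L$ is a projection with diagonal entries $1/L$. The noise variance in each coordinate is
$$
\frac{\sigma^2}{L^2\sin^2\theta}=\frac{g\sigma N}{L\Delta}=o(g).
$$

The variables $(u_k+\epsilon u_k')/\sqrt g$ and $(u_k+\epsilon(\Pi u')_k)/\sqrt g$ are linear forms in independent signs, with coefficients at most $2/\sqrt g$ in absolute value. Their variances are $2$ and $1+1/L$, and their covariance is $1+1/L$. Apply the central limit theorem along subsequences on which $1/L$ converges. Bounded second moments justify passing to the limit in (16), which is therefore
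$$
(1+o(1))\sqrt{\frac{2(1+1/L)}{\pi g}} .
$$
Optimal demodulation does at least as well. ∎

## Examples

It remains to choose $F$. Let $\gamma\to\infty$ with $\ln\gamma=o(\beta)$, and write
$$
\Psi=\frac{1+\lambda}\beta,\qquad\lambda=\frac{\ln(1+\beta\gamma)}{\ln(1/\Lambda)} .
$$
Passing to subsequences, we may assume that $\ln\gamma/\ln\beta\to c\in[0,\infty]$. If $c$ is finite, then $\lambda\to1+c$. In each case below we take $g=2\lceil\beta/(2L)\rceil$. This tends to infinity, so the load $gL$ lies between $\beta$ and $(1+o(1))\beta$.

*The case $c=0$.* Take $F=I_2$. Then $L=\Delta=1$, and Lemma 3 gives $x\ge(2-o(1))/\beta$.

*The case $0<c<\infty$.* We use the algebraic-norm argument known from rotated constellations [20]. Fix a power of two $K_0$ and an even $N\le K_0$ with $L=K_0/N<1+c$. Such ratios come arbitrarily close to $1+c$. With $\zeta=e^{i\pi/K_0}$, put
$$
f_k=\sqrt{2/N}\,\big(\zeta^k,\zeta^{3k},\dots,\zeta^{(N-1)k}\big)\in\mathbb C^{N/2}\cong\mathbb R^N .
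$$
The vectors $(\zeta^{jk})_{k=1}^{K_0}$, for odd $j$ modulo $2K_0$, are mutually orthogonal. Taking real and imaginary parts shows that $F$ is a WBE system.

For a nonzero integer vector $z$, let $p_z(X)=\sum_kz_kX^k$. The minimal polynomial of $\zeta$ is $X^{K_0}+1$, so $p_z(\zeta)$ is a nonzero algebraic integer. Its norm satisfies
$$
\prod_{j=1,3,\dots,K_0-1}|p_z(\zeta^j)|^2\ge1 .
$$
The first $N/2$ factors have arithmetic mean $|Fz|^2$. Each remaining factor is at most $K_0|z|^2$. By the arithmetic–geometric mean inequality, (15) holds with
$$
\Delta^2=(K_0H^2)^{1-L}=\beta^{1-L+o(1)} .
$$
Thus $\Delta^2\gamma\to\infty$. Applying Lemma 3 and then letting $L\uparrow1+c$ gives $x\ge(2+c-o(1))/\beta$.

*The case $c=\infty$.* Now $\lambda\sim\ln\gamma/\ln(1/\Lambda)\to\infty$. Fix an even $N\ge4$ and put $L=\lfloor(1-2/N)\lambda\rfloor$. Since $\beta/\lambda=\Lambda^{-1}\ln(1/\Lambda)$, we have $\ln g\sim\ln(1/\Lambda)$. Let $F=(O_1,\dots,O_L)$ consist of independent Haar orthogonal matrices, as in the example of [2].

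A nonzero integer vector $z$ has a block $z_l$ of norm at least 1, and $O_lz_l$ is uniform on the sphere of that radius. Conditioning on the other blocks gives $\mathbb P(|Fz|<\Delta)\le C_N\Delta^{N-1}$. By comparison of volumes, at most $(Cg\ln^2g)^{NL/2}$ integer vectors have norm at most $H$, with $C$ an absolute constant. A union bound shows that some $F$ satisfies (15) with
$$
\ln\Delta^{-2}=(1+o(1))\frac N{N-1}L\ln g=\Big(\frac{N-2}{N-1}+o(1)\Big)\ln\gamma .
$$
Again $\Delta^2\gamma\to\infty$. Lemma 3 gives $x\ge(1-2/N-o(1))\Psi$, and $N$ is arbitrary.

Together with Theorem 1, these three cases establish our main result.

**Theorem 3.** *If $\beta,\gamma\to\infty$ and $\ln\gamma=o(\beta)$, then*
$$
x_*(\beta,\gamma)\sim\frac1\beta+\frac\Lambda{\ln(1/\Lambda)} .
$$
*WBE systems with load between $\beta$ and $(1+o(1))\beta$ attain this value asymptotically. In particular, if $\gamma\to\infty$ and $\gamma=\beta^{c+o(1)}$ with $0\le c<\infty$, the infimum of the bit error rate is*
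$$
\frac12-(1+o(1))\sqrt{\frac{2+c}{2\pi\beta}} .
$$
*For the best system with a Haar eigenbasis, $2+c$ is replaced by $1$.*

A gain survives even when the noise is too strong for stage 1. Fix $\sigma>0$ and $v>0$, and let $\beta=g\to\infty$ through even integers. Take $F=I_2$, let $J$ be the rotation by $\pi/2$, and set $\sin\theta=\sqrt{v/\beta}$. Then
$$
r_1=u_1\cos\theta-u_2'\sin\theta+\sigma\eta_1,\qquad r_2=u_2\cos\theta+u_1'\sin\theta+\sigma\eta_2 .
$$

Let $Z,Z',Z''$ be independent standard Gaussians, and put $Y=\sqrt vZ'+\sigma Z''$. Define
$$
f(y)=\mathbb E[Z'\,|\,Y\equiv y\bmod2].
$$
This function is continuous and 2-periodic. It is not identically zero, because Gaussian integration by parts gives
$$
\mathbb E[Z'\sin\pi Y]=\pi\sqrt v\,e^{-\pi^2(v+\sigma^2)/2}\ne0 .
$$

For class $(1,\epsilon)$, output the sign of $r_1/\sqrt\beta+\epsilon f(r_2/\cos\theta)$. For class $(2,\epsilon)$, replace $(r_1,r_2)$ by $(r_2,-r_1)$. The even integers $u_2$ and $u_1$, respectively, disappear inside $f$. Exchangeability and the central limit theorem, used as in (16), show that $\sqrt\beta$ times the advantage tends to
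$$
\mathbb E\big[(Z+\epsilon Z')\operatorname{sign}(Z+\epsilon f(Y))\big]=\mathbb E|Z+f(Y)|>\mathbb E|Z| .
$$
The inequality is strict because $t\mapsto\mathbb E|Z+t|$ has its unique minimum at zero. Also, $\Psi\sim2/\beta$ at fixed $\gamma$. Taking $\kappa=\frac\pi2(\mathbb E|Z+f(Y)|)^2$ and using Theorems 1 and 2 gives the last result.

**Theorem 4.** *For every fixed $\gamma>0$ there is $\kappa(\gamma)>1$ such that, as $\beta\to\infty$,*
$$
\kappa(\gamma)\le\liminf\frac{x_*}{x_{\rm H}}\le\limsup\frac{x_*}{x_{\rm H}}\le2 .
$$
*The lower bound is achieved by repeating two orthonormal bases equally often.*

This system is a union of $\beta$ orthonormal bases. Its cross-correlation matrix has spectrum $(1-\beta^{-1})\delta_0+\beta^{-1}\delta_\beta$, exactly as in the example of [2] at integer load. The only change is that the bases are nearly aligned instead of independent.

## Summary

We have determined the leading term of $1/2-P_b$, optimized over all signature matrices, when $\beta,\gamma\to\infty$ and $\ln\gamma=o(\beta)$. A Haar eigenbasis limits the effective SIR to $1/\beta$ asymptotically, whatever the spectrum. A designed eigenbasis adds $\Lambda/\ln(1/\Lambda)$ without leaving the WBE spectrum, and no signature matrix adds more to leading order.

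At any fixed noise level, Haar eigenbases remain strictly suboptimal at sufficiently heavy load. The exact gain in that case, which lies in $(1,2]$, and the optimum at moderate load remain open.

## References

1. T. Tanaka, *Europhys. Lett.* **54** (2001) 540.
2. K. Takeda, S. Uda and Y. Kabashima, *Europhys. Lett.* **76** (2006) 1193; arXiv:cs/0607043.
3. Y. Li, Z. Fan, S. Sen and Y. Wu, arXiv:2212.10624.
4. K. Kitagawa and T. Tanaka, *Computer Networks* **54** (2010) 917.
5. M. Rupf and J. L. Massey, *IEEE Trans. Inf. Theory* **40** (1994) 1261.
6. P. Viswanath, V. Anantharam and D. N. C. Tse, *IEEE Trans. Inf. Theory* **45** (1999) 1968.
7. K. Alishahi, F. Marvasti, V. Aref and P. Pad, arXiv:0806.1659.
8. Y. Wu and S. Verdú, *IEEE Trans. Inf. Theory* **58** (2012) 6241; arXiv:1111.6822.
9. A. J. Stam, *Inf. Control* **2** (1959) 101.
10. L. Mattner and B. Roos, *Probab. Theory Relat. Fields* **139** (2007) 191.
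11. A. Ashikhmin, G. Kramer and S. ten Brink, *IEEE Trans. Inf. Theory* **50** (2004) 2657.
12. Y. Wu, *Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey*, arXiv:2608.22837.
13. M. Braverman, S. Garg and D. P. Woodruff, *The coin problem with applications to data streams*, Proc. FOCS (2020).
14. H. Nguyen and V. Vu, *Adv. Math.* **226** (2011) 5298.
15. J. Barbier and N. Macris, *Probab. Theory Relat. Fields* **174** (2019) 1133; J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Proc. Natl. Acad. Sci. USA* **116** (2019) 5451.
16. D. Guo, S. Shamai and S. Verdú, *IEEE Trans. Inf. Theory* **51** (2005) 1261.
17. B. Nazer and M. Gastpar, *IEEE Trans. Inf. Theory* **57** (2011) 6463.
18. A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, *IEEE Trans. Inf. Theory* **60** (2014) 4799.
19. U. Mittal and N. Phamdo, *IEEE Trans. Inf. Theory* **48** (2002) 1082.
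20. J. Boutros and E. Viterbo, *IEEE Trans. Inf. Theory* **44** (1998) 1453.
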